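\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1.02in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\bS}{\bv{\Sigma}}
\newcommand{\bmu}{\bv{\mu}}
\newcommand{\brho}{\bv{\rho}}
\newcommand{\W}{\bv{W}}
\newcommand{\Z}{\bv{Z}}
\newcommand{\V}{\bv{v}}
\newcommand{\x}{\bv{x}}
\newcommand{\y}{\bv{y}}
\newcommand{\bu}{\bv{u}}
\newcommand{\one}{\bv{1}}
\newcommand{\Bone}{\mathcal{B}_1}
\newcommand{\Qt}{\tilde{Q}_q}
\newcommand{\rt}{\tilde{r}}
\newcommand{\expe}[1]{\mathbb{E}[#1]}
\newcommand{\var}[1]{\mathbb{V}\mathrm{ar}[#1]}
\newcommand{\sd}[1]{\mathbb{S}\mathrm{D}[#1]}
\newcommand{\cov}[2]{\mathbb{C}\mathrm{ov}[#1,\,#2]}

\title{A Short Proof of the Tail Asymptotics of Blocking Designs in Equally and Unequally Allocated Experiments}
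\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-arm experiments in which a design is scored by a tail criterion: the expectation of the difference-in-means estimator's mean squared error plus a multiple of its standard deviation. The main theorem of Azriel, Krieger and Kapelner (2022) gives the limit of this score for block designs under four growth rates of the number of blocks. We give a short proof of the entire theorem, for any allocation ratio and response type, which never computes the variance of the mean squared error. The triangle inequality removes the response means, and what remains is a sum of uncorrelated terms. The same two observations show that blocking is asymptotically optimal among designs whose covariance matrix has largest eigenvalue $o(\sqrt n)$, and among all designs when the subjects' errors share a third moment. An example shows that the lower bound originally stated for all designs needs some such condition.\\~\\
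{\bf Keywords:} experimental design, blocking, tail criterion, unequal allocation, quadratic forms
\end{abstract}

\section{Background}\label{sec:background}

An experimenter has $2n$ \emph{subjects}, sees their \emph{covariates} in advance and must divide them between two \emph{arms}, treatment ($T$) and control ($C$). The random rule that makes the division is the \emph{design}. In a \emph{block design} \citep{Fisher1925}, similar subjects are collected into $B$ groups and each group is randomized separately. Increasing $B$ makes the arms more alike in what was observed, but it leaves less randomness to guard against what was not. Our subject is the theorem that says how fast $B$ should grow with $n$.

\subsection{Blocking and the Tail Criterion}

\citet{Efron1971} measured a design's exposure to unobserved covariates by the largest eigenvalue of its covariance matrix, a worst-case quantity. \citet{Kapelner2021} replaced the worst case by a high quantile of the mean squared error (MSE), approximated through the MSE's mean and standard deviation. In a different framework, \citet{Nordin2022} related the variance of the MSE to the correlation among a design's assignments.

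\citet{Azriel2022}, henceforth AKK, extended the tail criterion to general responses and unequal allocation. Their main result (Theorem 3.6 therein) finds its limit for block designs and shows that the limit is smallest when $B$ grows faster than $n^{1/4}$ and slower than $n$. The same authors later studied a tail taken jointly over the noise and the assignment \citep{Kapelner2024} and inference for binary responses \citep{Azriel2026}. We know of no proof of the main result besides the original.

\subsection{What Is Simplified}

AKK first derive the exact variance of the MSE (their Section A.7). This requires the expectations of a cubic and a quartic form, and it produces three design-dependent terms: a weighted imbalance, a skewness term and the trace of a squared matrix product. They then bound the first two separately, evaluate the third through three traces per block and go through the four growth rates (their Section A.10).

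We work with the standard deviation instead of the variance. One use of the triangle inequality then discards the response means, so the weighted imbalance and the skewness term need no separate treatment and third moments never appear. What remains is a linear combination of uncorrelated variables, whose variance is read off from its coefficients without a quartic expansion or a trace. A single limit results, and the four growth rates are special cases of it.

Both tools are classical; the second is the simplest instance of the orthogonal decomposition going back to \citet{Hoeffding1948}. The sum over within-block pairs that we meet is equivalent to AKK's trace, and its value also appears, for another purpose, in \citet[Equation 10]{Azriel2026}. Here it follows from one substitution.

Section~\ref{sec:setup} fixes the model, Section~\ref{sec:designs} states the results and Section~\ref{sec:discussion} discusses them. The main result is Theorem~\ref{thm:main}. Its whole proof is Equation~\ref{eq:block} together with Sections~\ref{app:facts} and \ref{app:main} of the Supplementary Material.

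\section{Problem Setup}\label{sec:setup}

Fix $r \in (0,1]$ and put $\rt := 2-r$ and $s := r\rt$, so that equal allocation is the case $s=1$. A design is a random vector $\W \in \{-1,+1\}^{2n}$, where $W_i=+1$ means that subject $i$ is treated. All designs below satisfy the following.

\begin{assumption}\label{ass:design}
Exactly $rn$ subjects are treated, and each subject is treated with probability $r/2$.
\end{assumption}

\noindent Hence $\bS := \var{\W}$ has $\bS\one = \bv{0}$ and all of its diagonal entries equal $s$. We denote its largest eigenvalue by $\lambda$.

Given the potential outcomes $\y_T, \y_C \in \mathbb{R}^{2n}$, the difference in means is
\[
\hat\tau = \frac{(\one+\W)^\top \y_T}{2rn} - \frac{(\one-\W)^\top \y_C}{2\rt n}.
\]
Its expectation over $\W$ is the sample average effect $\one^\top(\y_T-\y_C)/(2n)$. Its MSE is therefore its variance, $\V^\top\bS\V/(4n^2)$, where $\V := \y_T/r+\y_C/\rt$.

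In the \emph{population model}, $\V = \bmu+\Z$. The vector $\bmu$ is fixed by the observed covariates, and the errors $Z_1,\ldots,Z_{2n}$ are independent with mean zero and finite fourth moments. Their distributions are otherwise arbitrary and may change with $n$, so all response types are covered. Let
\[
\rho_i := \expe{Z_i^2}, \qquad \kappa_Z := \sum_{i=1}^{2n}\big(\expe{Z_i^4}-3\rho_i^2\big), \qquad \Bone := \bmu^\top\bS\bmu,
\]
and let $\brho$ be the vector of the $\rho_i$'s.\footnote{These are the moments of the combined error $\Z=\Z_T/r+\Z_C/\rt$, as in AKK's proofs. The expressions for them in AKK's main text omit the powers of $r$ and $\rt$.} We call $\Bone$ the \emph{imbalance}.

The block design $BL(B)$ has $B$ blocks of size $n_B := 2n/B \ge 2$. Independently in each block, it treats a uniformly chosen set of $rn_B/2$ subjects (assumed to be an integer). The assignments within a block are exchangeable and have a constant sum, so any two of them have covariance $-s/(n_B-1)$. Let $\mathcal{P}$ be the set of pairs $i<j$ that share a block. Then for every $\x\in\mathbb{R}^{2n}$,
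\begin{equation}\label{eq:block}
\frac{\x^\top\bS\x}{s} = \sum_{i} x_i^2 - \frac{2}{n_B-1}\sum_{\mathcal{P}} x_ix_j .
\end{equation}
The absolute values in each row of $\bS$ sum to $2s$, so block designs have $\lambda\le 2s$.

\section{Analyzing Designs}\label{sec:designs}

Fix $c_q>0$, for instance $c_q=1.645$ for the quantile $q=0.95$. The \emph{approximate tail criterion} is $\expe{\mathrm{MSE}}+c_q\,\sd{\mathrm{MSE}}$, where the mean and standard deviation are over $\Z$. We have $\expe{\V^\top\bS\V} = \Bone+s\sum_i\rho_i$, and the second term is the same for all designs. Multiplying the criterion by $4n^2$ and dropping that term gives the quantity studied by AKK,
\begin{equation}\label{eq:Q}
\Qt := \Bone + c_q\,\sd{\V^\top\bS\V}.
\end{equation}
We make one assumption about the errors.

\begin{assumption}\label{ass:moments}
There are finite constants $C$, $\bar\rho$ and $\bar\kappa_Z$ with $\max_i\rho_i\le C$, $\frac{1}{2n}\|\brho\|^2\to\bar\rho$ and $\frac{1}{2n}\kappa_Z\to\bar\kappa_Z$.
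\end{assumption}

\noindent This is contained in AKK's Assumptions 3.1--3.3; we do not use their lower bound on the variances or their bound on the third moments. Our limits are expressed through
\[
L(\alpha) := c_q\, r\rt\,\sqrt{2\left(\bar\kappa_Z+\frac{2\bar\rho}{1-\alpha/2}\right)}, \qquad 0\le\alpha\le1.
\]

\subsection{An Asymptotic Lower Bound}

We begin with the benchmark against which blocking is measured. The proof is in Section~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:moments} hold and take any sequence of designs. If either (a) $\lambda=o(\sqrt n)$ or (b) $\expe{Z_i^3}$ is the same for all $i$, then
\[
\liminf_{n\to\infty}\ \Qt/\sqrt n \ \ge\ L(0).
\]
\end{theorem}

Condition (a) admits every block design, including complete randomization and pairwise matching. Condition (b) places no restriction on the design and holds, for example, for symmetric errors. AKK's Theorem 3.4 states this bound with neither condition, a point we return to in Section~\ref{subsec:skew}.

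\subsection{The Tail Criterion under Block Designs}

Now let the design be $BL(B)$, where $B$ depends on $n$. The next two assumptions are AKK's Assumptions 3.4 and 3.5.

\begin{assumption}\label{ass:balance}
$B^2\Bone/n \to C_{\Bone}$ for some $C_{\Bone}\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{ass:rho}
$B\,\brho^\top\bS\brho/n^2\to0$.
\end{assumption}

\noindent The first is the rate obtained by cutting evenly spaced means into consecutive blocks.\footnote{When $B/n^{1/4}\to1$ it says that $\Bone/\sqrt n\to C_{\Bone}$. AKK print this limit without the factor $1/\sqrt n$ in the assumption, but include the factor in their proof.} The second holds, for example, when the variances are constant within blocks. We can now state AKK's main result, which we prove in Section~\ref{app:main}.

\begin{theorem}[AKK, Theorem 3.6]\label{thm:main}
Let the designs $BL(B)$ satisfy Assumptions~\ref{ass:moments}--\ref{ass:rho}. Then $\Qt/\sqrt n$ tends to
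\begin{enumerate}[(i)]
\item $\infty$, if $B/n^{1/4}\to0$;
\item $C_{\Bone}+L(0)$, if $B/n^{1/4}\to1$;
\item $L(0)$, if $B/n^{1/4}\to\infty$ and $B/n\to0$;
\item $L(\alpha)$, if $B/n\to\alpha\in(0,1]$.
\end{enumerate}
\end{theorem}

\noindent The designs in (iii) thus attain the bound of Theorem~\ref{thm:lower}. All four cases come from the following formula, which is what we actually prove.

\begin{remark}\label{rem:general}
Under Assumptions~\ref{ass:moments} and \ref{ass:rho}, if $B/n\to\alpha\in[0,1]$ and $\Bone/\sqrt n\to\beta\in[0,\infty]$, then
\begin{equation}\label{eq:limit}
\Qt/\sqrt n\ \to\ \beta+L(\alpha).
\end{equation}
\end{remark}

When $\alpha=0$, Assumption~\ref{ass:rho} is automatic because $\brho^\top\bS\brho\le2s\|\brho\|^2=O(n)$. Hence any blocking with $B=o(n)$ and $\Bone=o(\sqrt n)$ attains $L(0)$. This recovers the extension in AKK's Remark 3.1.

\subsection{The Lower Bound under Skewed Errors}\label{subsec:skew}

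AKK's argument for an unrestricted lower bound (their Section A.8) applies to every design an estimate that was derived from $\lambda\le2s$, a property of block designs. The next result, proved in Section~\ref{app:example}, shows that the unrestricted bound is false.

\begin{theorem}\label{thm:example}
Let $r=1$ and let $n$ run through the perfect squares. There is a continuous response model satisfying AKK's assumptions in which $BL(\sqrt n)$ has $\Qt/\sqrt n\to L(0)=4c_q$, while another design, with $\lambda=O(\sqrt n)$, has
\[
\Qt/\sqrt n\ \to\ \tfrac38+\tfrac72\,c_q .
\]
The second limit is the smaller one whenever $c_q>3/4$.
\end{theorem}

At $c_q=1.645$ the two limits are $6.58$ and about $6.13$. So $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in Theorem~\ref{thm:lower}(a). Theorem~\ref{thm:main} is unaffected. What changes is the class of designs within which case (iii) can be called optimal.

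\section{Discussion}\label{sec:discussion}

Equation~\ref{eq:limit} separates the two costs of a block design. Too few blocks leave an imbalance, which costs $\beta$. Too many blocks give appreciable weight to the products $Z_iZ_j$ within blocks, which costs $L(\alpha)-L(0)$. When both costs vanish, only the fluctuation of $s\sum_iZ_i^2$ is left, and that term is common to all designs.

A design can improve on blocking by making the linear term $2\bmu^\top\bS\Z$ cancel part of this fluctuation, and this is how Theorem~\ref{thm:example} works. The construction uses the direction of each subject's skewness, which an experimenter will rarely know, so it is not a practical objection to blocking. It also concerns only the approximate criterion. We leave open the best limit over all designs under unequal skewness, as well as the corresponding question for the exact quantile.

\appendix
\pagebreak

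\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Technical Proofs}

\subsection{Two Observations Valid for Every Design}\label{app:facts}

Let $F:=\Z^\top\bS\Z$, so that $\V^\top\bS\V=\Bone+2\bmu^\top\bS\Z+F$.

First, $\var{\bmu^\top\bS\Z}\le C\|\bS\bmu\|^2\le C\lambda\Bone$. The triangle inequality for standard deviations therefore gives
\begin{equation}\label{eq:triangle}
\big|\,\Qt-\Bone-c_q\,\sd{F}\,\big|\ \le\ 2c_q\sqrt{C\lambda\Bone}.
\end{equation}

Second, the variables $Z_i^2$ and $Z_iZ_j$ ($i<j$) that make up $F$ are pairwise uncorrelated. Two different squares are independent. In any other pair, one member has mean zero, and so does the product of the two, since it contains some $Z_k$ exactly once. Thus the variances of the terms of $F$ add. For the squares, $\sum_i\var{Z_i^2}=\kappa_Z+2\|\brho\|^2$.

\subsection{The Lower Bound (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

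Keeping only the squares gives $\var{F}\ge s^2(\kappa_Z+2\|\brho\|^2)$, so $\liminf c_q\,\sd{F}/\sqrt n\ge L(0)$. It remains to show that $\Qt\ge c_q\,\sd{F}-o(\sqrt n)$.

Under (a), Equation~\ref{eq:triangle} and completing the square give
\[
\Qt-c_q\,\sd{F}\ \ge\ \Bone-2c_q\sqrt{C\lambda\Bone}\ \ge\ -c_q^2C\lambda ,
\]
and $\lambda=o(\sqrt n)$. Under (b), let $\gamma$ be the common third moment. Then $\cov{Z_i}{F}=s\gamma$ for each $i$, so $\cov{\bmu^\top\bS\Z}{F}=s\gamma\,\bmu^\top\bS\one=0$, a cancellation also used by \citet[Section 3]{Kapelner2018}. Hence $\var{\V^\top\bS\V}\ge\var{F}$ and $\Qt\ge c_q\,\sd{F}$. $\blacksquare$

\subsection{The Limit for Block Designs (Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:general})}\label{app:main}

Suppose $B/n\to\alpha$ and $\Bone/\sqrt n\to\beta$. Put $\x=\Z$ in Equation~\ref{eq:block} and add the variances. Then put $\x=\brho$ in the same equation to eliminate the sum over $\mathcal{P}$:
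\[
\frac{\var{F}}{s^2}
=\kappa_Z+2\|\brho\|^2+\frac{4}{(n_B-1)^2}\sum_{\mathcal{P}}\rho_i\rho_j
=\kappa_Z+\frac{2\|\brho\|^2}{1-1/n_B}-\frac{2\brho^\top\bS\brho}{s(n_B-1)}.
\]
Since $1/(n_B-1)\le B/n$, the last term is $o(n)$ by Assumption~\ref{ass:rho}. Since $1/n_B\to\alpha/2$, Assumption~\ref{ass:moments} now gives $c_q\,\sd{F}/\sqrt n\to L(\alpha)$.

If $\beta<\infty$, the right side of Equation~\ref{eq:triangle} is $O(n^{1/4})$ because $\lambda\le2s$, and Equation~\ref{eq:limit} follows. If $\beta=\infty$, it follows from $\Qt\ge\Bone$.

Finally, Assumption~\ref{ass:balance} says that $\Bone/\sqrt n=(C_{\Bone}+o(1))(n^{1/4}/B)^2$. Cases (i)--(iv) are therefore Equation~\ref{eq:limit} at $(\alpha,\beta)=(0,\infty)$, $(0,C_{\Bone})$, $(0,0)$ and $(\alpha,0)$. $\blacksquare$

\subsection{A Design That Improves on Blocking (Proof of Theorem~\ref{thm:example})}\label{app:example}

\paragraph{The model.} Let $n=k^2$ and $\mu_i=i/n$. Form $k$ consecutive blocks of size $2k$, and let $\bu$ equal $+1$ on the first half of each block and $-1$ on the second half. Then $\bu^\top\one=0$ and $\bu^\top\bmu=-k$.

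Let $Z_i=u_i(E_i-1)$, where the $E_i$'s are independent standard exponentials. (Splitting $E_i$ into two independent gamma variables of shape $1/2$ supplies one error for each arm.) Then
\[
\rho_i=1,\qquad \expe{Z_i^3}=2u_i,\qquad \expe{Z_i^4}=9 .
\]
All of AKK's moment assumptions hold, with $\bar\rho=1$ and $\bar\kappa_Z=6$, so $L(0)=4c_q$.

Let $\bS_0$ be the covariance matrix of $BL(k)$. Equation~\ref{eq:block} gives $\brho^\top\bS_0\brho=0$ and $\bmu^\top\bS_0\bmu=(2k+1)/(3k)\to2/3$. Thus Assumptions~\ref{ass:balance} and \ref{ass:rho} hold, and $BL(k)$ has limit $4c_q$ by Theorem~\ref{thm:main}(iii).

\paragraph{The competing design.} Fix $t\in(0,1)$. With probability $t/k$, choose between $\bu$ and $-\bu$ by a fair coin; otherwise draw from $BL(k)$. This design satisfies Assumption~\ref{ass:design} and has
\[
\bS=(1-t/k)\,\bS_0+(t/k)\,\bu\bu^\top,\qquad \lambda\le2+2tk,\qquad \Bone/k\to t .
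\]
Put $G:=\bu^\top\Z/k$ and $H:=\sum_iZ_i^2/k$. Since $\bu^\top\V=k(G-1)$,
\[
\V^\top\bS\V/k=(1-t/k)\,\V^\top\bS_0\V/k+t(G-1)^2 .
\]
By Equation~\ref{eq:block},
\[
\frac{\V^\top\bS_0\V}{k}=\frac{\bmu^\top\bS_0\bmu}{k}+H+\frac{2\bmu^\top\bS_0\Z}{k}-\frac{2}{k(2k-1)}\sum_{\mathcal{P}}Z_iZ_j .
\]
By Section~\ref{app:facts} and $|\mathcal{P}|=k^2(2k-1)$, the last two terms have variances $O(1/k^2)$ and $4/(2k-1)$. Independence of the $Z_i$'s also gives
\begin{align*}
\var{H}&=16, & \var{G}&=2, & \var{G^2}&=8+12/n,\\
\cov{H}{G}&=4, & \cov{G}{G^2}&=4/k, & \cov{H}{G^2}&=16/k .
\end{align*}
Hence, by the triangle inequality,
\[
\sd{\V^\top\bS\V}/k=\sd{H-2tG+tG^2}+o(1)\ \to\ 4\sqrt{1-t+t^2}.
\]
Therefore $\Qt/\sqrt n\to t+4c_q\sqrt{1-t+t^2}$, which equals $\tfrac38+\tfrac72c_q$ at $t=3/8$. $\blacksquare$

\end{document}
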